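\documentclass[11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\prob}{\mathbb P}
\newcommand{\D}{\mathbb D}
\newcommand{\CC}{\mathbb C}
\newcommand{\Hol}{\mathcal H(\mathbb D)}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title[Generalized Ewens permutations: an elementary proof]
{An elementary proof of convergence for the characteristic polynomial
of generalized Ewens permutations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of a theorem of François: when the
generating series of the cycle weights $\theta_k>0$ is of logarithmic class
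with parameters $r,\gamma>0$, the characteristic polynomial $\det(1-zA_n)$ of
a generalized Ewens permutation matrix converges in law, in the unit disk, to
the exponential of a Poisson series. We split the cycles at length $n^{1/5}$.
The long cycles are negligible for every permutation, and one recurrence shows
that the numbers of short cycles are close to independent Poisson variables.
No singularity analysis or tightness criterion is needed, and the proof works
under the weaker assumption $r^k\theta_k\to\gamma>0$.
\end{abstract}

\maketitle

\section{Introduction}

For several models of random matrices, the characteristic polynomial converges,
away from the spectrum, to a random analytic function. Bordenave, Chafaï and
García-Zelada \cite{BCG22} obtained a limit built from a Gaussian series for
matrices with centered i.i.d.\ entries of finite variance. A Poisson series
takes its place for sparse Bernoulli matrices, by work of Coste \cite{Cos23},
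and for sums of a fixed number of uniform permutation matrices, by work of
Coste, Lambert and Zhu \cite{CLZ24}.

Answering a question of \cite{CLZ24}, François \cite{Fra25} treated one
permutation with cycle weights whose generating series is of logarithmic class.
His proof follows the scheme of \cite{BCG22}. Tightness comes from a uniform
second moment estimate, which combines a generating function identity of Hughes,
Najnudel, Nikeghbali and Zeindler \cite{HNNZ13} with the contour integrals of
Hwang \cite{Hwa94}. The convergence of the coefficients comes from a Poisson
limit theorem of Nikeghbali and Zeindler \cite{NZ13}, which also rests on
singularity analysis.

The purpose of this note is to prove the same theorem without these tools. We
use only the formula for the number of permutations of a given cycle type,
Cauchy's estimate, Parseval's identity, Markov's inequality and basic facts on
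convergence in law. We begin with the model. Write $C_k(\sigma)$ for the number
of $k$-cycles of an element $\sigma$ of the symmetric group $S_n$.

\begin{definition}[Generalized Ewens measure, \cite{BUV11,NZ13}]
Given positive weights $\Theta=(\theta_k)_{k\geqslant1}$, the
\textbf{generalized Ewens measure} on $S_n$ is
\begin{equation}\label{eq:ewens}
  \prob_n^\Theta[\sigma]
  =\frac1{n!\,h_n}\prod_{k=1}^n\theta_k^{C_k(\sigma)},
\end{equation}
where $h_n$ makes the total mass equal to one.
\end{definition}

Constant weights give the measure of Ewens \cite{Ewe72}. Let $\sigma$ have law
\eqref{eq:ewens}, let $A_n$ be its permutation matrix, and abbreviate
$C_k=C_k(\sigma)$. Each $k$-cycle contributes a factor $1-z^k$ to the
characteristic polynomial, so
\begin{equation}\label{eq:pn}
  p_n(z)=\det(1-zA_n)=\prod_{k=1}^n(1-z^k)^{C_k}.
\end{equation}

\section{Main result}

\subsection{Convergence of the characteristic polynomial}

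We view $p_n$ as a random element of $\Hol$, the space of holomorphic functions
on the open unit disk $\D$ with the topology of local uniform convergence. The
assumption of \cite{Fra25} bears on the analytic continuation of
\[
  g_\Theta(z)=\sum_{k\geqslant1}\frac{\theta_k}{k}z^k .
\]
Arguments and logarithms take their principal values.

\begin{definition}[Logarithmic class, \cite{Hwa94,NZ13}]
Let $r>0$, $\gamma\geqslant0$ and $K\in\CC$. We write $g\in F(r,\gamma,K)$ if,
for some $R>r$ and $\phi\in(0,\pi/2)$, the function $g$ is holomorphic on
$\{z\neq r:\ |z|\leqslant R,\ |\arg(z-r)|\geqslant\phi\}$ and
\[
  g(z)=-\gamma\log(1-z/r)+K+O(z-r)
\]
as $z\to r$ in this set.
\end{definition}

\begin{theorem}[Convergence of the characteristic polynomial]\label{th:main}
Let $\Theta$ be a sequence of positive weights and let $r,\gamma>0$. Suppose
that $g_\Theta\in F(r,\gamma,K)$ for some $K\in\CC$ or, more generally, that
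\begin{equation}\label{eq:hyp}
  a_k:=r^k\theta_k\longrightarrow\gamma\qquad\text{as }k\to\infty .
\end{equation}
Let $(Y_\ell)_{\ell\geqslant1}$ be independent Poisson variables with means
$r^\ell\theta_\ell/\ell$. Then
\[
  F(z)=\exp\Bigl(-\sum_{k\geqslant1}\frac{z^k}{k}X_k\Bigr),
  \qquad X_k=\sum_{\ell\mid k}\ell Y_\ell ,
\]
almost surely defines an element of $\Hol$, and $p_n\to F$ in law in $\Hol$ as
$n\to\infty$.
\end{theorem}

The case $g_\Theta\in F(r,\gamma,K)$ is \cite[Theorem 2.2]{Fra25}.

\begin{remark}[The two assumptions]
Condition \eqref{eq:hyp} is strictly weaker. The weights $\theta_k=1+k^{-1/2}$
satisfy it with $r=\gamma=1$, but Lemma \ref{lem:weights} below shows that
their generating series is not of logarithmic class.
\end{remark}

\subsection{Method of proof}

We cut the product \eqref{eq:pn} at a length $b$ that grows like a small power
of $n$. This helps on both sides of the cut. The long cycles give at most $n$
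factors, each within $|z|^b$ of $1$, so their product tends to $1$ whatever the
permutation. This replaces tightness. For the short cycles, we write the density
of $(C_1,\dots,C_b)$ with respect to $(Y_1,\dots,Y_b)$. It is governed by a
recurrence whose coefficients are the $a_k$ with $k>b$. All of them are close to
$\gamma$, and this forces the density to be almost constant.

The resulting Poisson approximation, Theorem \ref{th:short}, is known. Arratia,
Barbour and Tavaré \cite{ABT00,ABT03} prove it for every $b=o(n)$. We take from
their method the density, which comes from a conditioning relation going back to
Shepp and Lloyd \cite{SL66}, and the size-bias recurrence \eqref{eq:rec}. They
then prove a local limit theorem towards a generalized Dickman law. Ercolani and
Ueltschi \cite[Section 6]{EU14} handle fixed $b$ with the analogous recurrence
for $h_n$, Karamata's Tauberian theorem and the method of moments. Our shortcut
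is to compare the terms of the recurrence only with their own sum. That sum
cancels from the density, so it never has to be estimated, and neither does
$h_n$. The idea of estimating such a ratio without finding the asymptotics of
its two terms appears, with analytic methods, in the work of Manstavičius
\cite{Man09}.

It is also known that the logarithmic class implies \eqref{eq:hyp}, see
\cite[(3.4)]{NSZ13}, and a first moment bound like that of Section
\ref{sec:product} is used for a related series in \cite[Section 2.2]{FHH26}.
None of the works cited here is needed to check the proofs below.

\section{Proof of Theorem \ref{th:main}}

The proof uses three statements, established in Sections \ref{sec:weights},
\ref{sec:short} and \ref{sec:product}. From now on,
\[
  b=\lceil n^{1/5}\rceil .
\]

\begin{lemma}[Convergence of the weights]\label{lem:weights}
If $g_\Theta\in F(r,\gamma,K)$, then
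$\sum_{k\geqslant1}(r^k\theta_k-\gamma)^2<\infty$. In particular,
\eqref{eq:hyp} holds.
\end{lemma}

\begin{theorem}[Short cycles]\label{th:short}
Assume \eqref{eq:hyp} with $\gamma>0$. As $n\to\infty$,
\[
  \E[\Phi(C_1,\dots,C_b)]-\E[\Phi(Y_1,\dots,Y_b)]\longrightarrow0
\]
uniformly over all functions $\Phi:\mathbb Z_{\geqslant0}^b\to[-1,1]$.
\end{theorem}

\begin{lemma}[Poisson product]\label{lem:product}
Assume \eqref{eq:hyp}. Almost surely, $F\in\Hol$ and the polynomials
$F_m(z)=\prod_{\ell\leqslant m}(1-z^\ell)^{Y_\ell}$ converge to $F$ in $\Hol$
as $m\to\infty$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:main}]
By Lemma \ref{lem:weights}, we may assume \eqref{eq:hyp}. Write
$p_n=q_n\rho_n$, where
\[
  q_n(z)=\prod_{k\leqslant b}(1-z^k)^{C_k},\qquad
  \rho_n(z)=\prod_{b<k\leqslant n}(1-z^k)^{C_k}.
\]
For continuous $\Psi:\Hol\to[-1,1]$, Theorem \ref{th:short} and Lemma
\ref{lem:product} give
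\[
  \E[\Psi(q_n)]=\E[\Psi(F_b)]+o(1)\longrightarrow\E[\Psi(F)],
\]
so $q_n\to F$ in law. There are at most $n$ cycles, so for every permutation
and every $\delta\in(0,1)$,
\[
  \sup_{|z|\leqslant\delta}|\rho_n(z)-1|
  \leqslant(1+\delta^b)^n-1\leqslant\exp(n\delta^b)-1\longrightarrow0 .
\]
Multiplication is continuous on $\Hol$, and Slutsky's lemma yields $p_n\to F$
in law.
\end{proof}

\section{Convergence of the weights: proof of Lemma \ref{lem:weights}}
\label{sec:weights}

The function $H(z)=g_\Theta(rz)+\gamma\log(1-z)-K$ is holomorphic on the open
set
\[
  \Omega=\{z\neq1:\ |z|<R/r,\ |\arg(z-1)|>\phi\}
  \supset\overline\D\setminus\{1\},
\]
and is $O(|z-1|)$ near $1$. Every $z\in\D$ has $\operatorname{Re}(z-1)<0$, and
so lies at distance at least $|z-1|\cos\phi$ from the removed sector. For
$z\in\D$ near $1$, the closed disk with center $z$ and radius
$\frac12|z-1|\cos\phi$ is therefore contained in $\Omega$, and $H=O(|z-1|)$ on
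this disk. Cauchy's estimate gives $H'(z)=O(1)$. On the rest of $\D$, the
derivative $H'$ is bounded by compactness. Since
$H'(z)=\sum_{k\geqslant1}(r^k\theta_k-\gamma)z^{k-1}$, Parseval's identity on
circles of radius tending to $1$ gives
\[
  \sum_{k\geqslant1}(r^k\theta_k-\gamma)^2\leqslant\sup_{\D}|H'|^2<\infty ,
\]
as claimed. \qed

\section{Short cycles: proof of Theorem \ref{th:short}}
\label{sec:short}

Let $M=\sup_ka_k<\infty$. Define the following quantities, which depend on $n$:
\[
  T=\sum_{k\leqslant b}kY_k,\qquad U=\sum_{b<k\leqslant n}kY_k,\qquad
  u_j=\prob[U=j]\quad(j\in\mathbb Z),\qquad s=\prob[U\leqslant n].
\]
Note that $s\geqslant u_0>0$.

\medskip\noindent\emph{The density.}
If $\sum_kkc_k=n$, there are $n!/\prod_kk^{c_k}c_k!$ permutations with cycle
counts $c_1,\dots,c_n$. Hence
\[
  \prob[C_1=c_1,\dots,C_n=c_n]
  =\frac1{r^nh_n}\prod_{k=1}^n\frac{(a_k/k)^{c_k}}{c_k!},
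\]
which is proportional to $\prob[Y_1=c_1,\dots,Y_n=c_n]$. Thus
$(C_1,\dots,C_n)$ has the law of $(Y_1,\dots,Y_n)$ conditioned on $T+U=n$.
Since $U$ is independent of $(Y_1,\dots,Y_b)$,
\begin{equation}\label{eq:density}
  \E[\Phi(C_1,\dots,C_b)]=\frac{\E[\Phi(Y_1,\dots,Y_b)\,W_n]}{\E[W_n]},
  \qquad\text{where } W_n=\frac{n}{\gamma s}\,u_{n-T}.
\end{equation}
The constant $n/(\gamma s)$ cancels in this ratio. It suffices to prove that
$\E|W_n-1|\to0$.

\medskip\noindent\emph{The recurrence.}
The Poisson law satisfies $km\,\prob[Y_k=m]=a_k\prob[Y_k=m-1]$. By
independence, for $1\leqslant j\leqslant n$,
\begin{equation}\label{eq:rec}
  ju_j=\sum_{b<k\leqslant n}\E\bigl[kY_k\mathbf 1_{\{U=j\}}\bigr]
  =\sum_{b<k\leqslant n}a_ku_{j-k}.
\end{equation}
The numbers $u_{j-k}$ on the right add up to $\prob[U<j-b]\leqslant s$, and
$\sup_{k>b}|a_k-\gamma|\to0$. So, uniformly in $1\leqslant j\leqslant n$,
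\begin{equation}\label{eq:two}
  ju_j\leqslant Ms\qquad\text{and}\qquad
  ju_j=(\gamma+o(1))\,\prob[U<j-b].
\end{equation}
Now let $n$ be large and $n-b^4\leqslant j\leqslant n$. As $b^4=o(n)$, the first
relation in \eqref{eq:two} gives
\[
  0\leqslant s-\prob[U<j-b]=\sum_{i=j-b}^nu_i
  \leqslant\frac{b^4+b+1}{n-b^4-b}\,Ms=o(s).
\]
The second relation then reads $ju_j=(\gamma+o(1))s$. Since $j/n\to1$ uniformly
in this range,
\begin{equation}\label{eq:flat}
  W_n=1+o(1)\quad\text{uniformly on the event }\{T\leqslant b^4\}.
\end{equation}

\medskip\noindent\emph{The remaining event.}
We always have $0\leqslant W_n\leqslant n/\gamma$, because
$u_{n-T}\leqslant s$. Moreover,
\[
  \E[T^2]=\Bigl(\sum_{k\leqslant b}a_k\Bigr)^2+\sum_{k\leqslant b}ka_k
  \leqslant(M^2+M)b^2,
\]
so $\prob[T>b^4]=O(b^{-6})=o(1/n)$ by Markov's inequality. With
\eqref{eq:flat}, this gives
\[
  \E|W_n-1|\leqslant o(1)+(1+n/\gamma)\,\prob[T>b^4]\longrightarrow0,
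\]
and the theorem follows from \eqref{eq:density}. \qed

\section{Poisson product: proof of Lemma \ref{lem:product}}
\label{sec:product}

With $M=\sup_ka_k$ as before, $\E[X_k]=\sum_{\ell\mid k}a_\ell\leqslant Mk$.
Grouping terms according to $k=\ell j$, we get for $\delta\in(0,1)$
\[
  \E\Bigl[\sum_{\ell,j\geqslant1}Y_\ell\frac{\delta^{\ell j}}{j}\Bigr]
  =\sum_{k\geqslant1}\frac{\E[X_k]}{k}\delta^k\leqslant\frac{M}{1-\delta}.
\]
Apply this along a sequence $\delta\uparrow1$. Almost surely, the double series
$\sum_{\ell,j}Y_\ell z^{\ell j}/j$ then converges normally on compact subsets of
$\D$, and may be summed in any order. Therefore
\[
  -\sum_{k\geqslant1}\frac{X_k}{k}z^k
  =\sum_{\ell\geqslant1}Y_\ell\log(1-z^\ell),
\]
and both series converge in $\Hol$. Taking exponentials proves the lemma. \qed

\end{document}
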